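# LOCAL FENCHEL DUALITY WITH QUADRATIC AND SMOOTH TRANSFERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local Fenchel duality theorem of Bertsekas imposes a second order condition on each summand. We show that a joint condition suffices when the summands may exchange nonlinear terms. For lower semicontinuous sums $\sum_i f_i(A_ix)$ with the running intersection property, local exactness of the augmented Lagrangian yields a separable dual without gap, and the exchanged terms have Lipschitz gradients. Suppose also that the summands are prox-regular and that all but one have quadratic lower curvature, as in nonlinear and semidefinite programming. Then quadratic terms give a convex dual with locally smooth conjugates, which locally recover the summands, exactly when strong variational sufficiency holds. Both restrictions are sharp: every family of matrices without running intersection, and every prox-regular function without quadratic lower curvature, occurs in a counterexample.

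## INTRODUCTION

Bertsekas (1978) defined a local conjugate for a smooth function restricted by equality constraints. He showed that it is convex and smooth, that a second conjugation returns the function, and that Fenchel's theorem holds locally for a sum of two such functions. He assumed that the Hessian of each of the two Lagrangians is positive definite on its own tangent space. This is more than the usual sufficiency condition, which concerns only their sum on the common tangent space. With linear dual variables the usual condition is indeed not enough: for $-x^2$ and $2x^2$ on $|x|\le\delta$ the gap is $\delta^2$.

Later theory treats single nonsmooth functions through tilt stability and variational convexity (Poliquin and Rockafellar, 1998; Rockafellar, 2019). It also gives local duality under a joint condition, variational sufficiency (Rockafellar, 2023; see also Benko and Rockafellar, 2026). That duality comes from an augmented Lagrangian whose penalty couples the summands, so the dual function is no longer a sum of conjugates. The proximal scheme of Bertsekas (1979) preserves separability but needs an outer minimization over primal variables.

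Here we keep the dual convex and separable, and let the summands exchange nonlinear terms that add up to zero. In the example above, moving $3x^2/2$ from the second summand to the first closes the gap. We determine how far this device reaches for sums $\sum_i f_i(A_ix)$.

1. If the matrices have the running intersection property, every locally exact augmented Lagrangian yields an exact separable dual. The summands need only be lower semicontinuous, and the minimum need not be strict (Proposition 2).
2. If also the summands are prox-regular and all but one are of quadratic type (Definition 2), then duality with quadratic terms, smooth conjugates and biconjugation is equivalent to strong variational sufficiency (Proposition 3). For two summands of quadratic type we find the least rank of the exchanged form. Bertsekas's second order assumption is the case of rank zero (Proposition 4).
3. Without running intersection, some strongly convex quadratic problem has a gap that no continuous exchange closes (Proposition 5). Every prox-regular function not of quadratic type has a piecewise quadratic partner for which the equivalence in item 2 fails (Proposition 6).

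Shifting quadratic terms among smooth summands is an idea of Griewank and Toint (1984), who identified the sparsity patterns for which it always succeeds. Polynomial exchanges under running intersection appear in Grimm, Netzer and Schweighofer (2007) and Nie et al. (2024), and general nonlinear multipliers appear in Zhang and Jiang (2026). The contributions here are items 1–3, in particular the smoothness of the exchange at a possibly degenerate minimum of extended-valued summands and the two converses. Other borrowed tools are credited where they are used.

The point of interest is placed at the origin. Summands are lower semicontinuous, take values in $(-\infty,+\infty]$ and are finite at $0$. A prime denotes transposition, and $\partial f$ is the limiting subdifferential (Rockafellar and Wets, 1998). For a symmetric matrix $Q$ we write $Q[w]=w'Qw$, and $Q\succeq0$, $Q\succ0$ denote positive semidefiniteness and definiteness. We often use the following compactness fact: if an increasing sequence of lower semicontinuous functions has a positive limit on the unit sphere, then one of its members is positive there.

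## 2. LOCAL QUADRATIC CONJUGATE FUNCTIONS

Let $f$ be a function on $R^m$ and let $\bar y\in\partial f(0)$. Put

$$\Gamma(\varepsilon)=\{(z,v)\mid v\in\partial f(z),\ |z|<\varepsilon,\ |v-\bar y|<\varepsilon,\ f(z)<f(0)+\varepsilon\},$$

$$\Delta_t(z,v;w)=2t^{-2}\{f(z+tw)-f(z)-tv'w\}.$$

**Definition 1:** The *lower curvature* (or strict second subderivative) of $f$ at $(0,\bar y)$ is

$$\kappa(w)=\lim_{\varepsilon\downarrow0}\ \inf\{\Delta_t(z,v;\tilde w)\mid (z,v)\in\Gamma(\varepsilon),\ 0<t<\varepsilon,\ |\tilde w-w|<\varepsilon\}.$$

We write $Q<\kappa$ if $Q[w]<\kappa(w)$ for all $w\ne0$.

The function $\kappa$ is lower semicontinuous and positively homogeneous of degree two. We have $Q<\kappa$ if and only if there are $\sigma,\varepsilon>0$ such that

$$f(\tilde z)\ge f(z)+v'(\tilde z-z)+\tfrac12(Q+\sigma I)[\tilde z-z],\qquad\forall (z,v)\in\Gamma(\varepsilon),\ |\tilde z|\le\varepsilon.\tag{1}$$

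Indeed, (1) gives $\kappa(w)\ge(Q+\sigma I)[w]$. If (1) fails with $\sigma=\varepsilon=1/k$ for every $k$, then a limit $w$ of the violating directions $(\tilde z-z)/|\tilde z-z|$ satisfies $\kappa(w)\le Q[w]$.

*Prox-regularity* of $f$ at $(0,\bar y)$ means that (1) holds for some $Q$. It implies $\kappa>-\infty$ and $\kappa(0)=0$. By a theorem of Rockafellar (see Gfrerer, 2025, Theorem 2.7), *variational strong convexity* at $(0,\bar y)$ is equivalent to (1) with $Q=0$, that is, to $0<\kappa$.

**Definition 2:** The function $f$ is of *quadratic type* at $(0,\bar y)$ if there are a subspace $T$ and a symmetric matrix $H$ such that $\kappa(w)=H[w]$ for $w\in T$ and $\kappa(w)=+\infty$ for $w\notin T$.

This notion is closely related to the minimal quadratic bundles of Ding, Sarabi and Wang (2025). The first two examples correspond to known computations (Rockafellar, 2023; Wang et al., 2023).

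**Example 1:** Let $f=f_0$ on the set where $h_j=0$ for $j\in E$ and $h_j\le0$ for $j\notin E$, and let $f=+\infty$ elsewhere. Assume that these finitely many functions are $C^2$, that $h_j(0)=0$, and that the $\nabla h_j(0)$ are linearly independent. Let $L(z,\lambda)=f_0(z)+\sum\lambda_jh_j(z)$.

The subgradients near $(0,\bar y)$ are $v=\nabla_zL(z,\lambda)$, where $\lambda$ satisfies the sign and complementarity conditions and is close to the multiplier $\bar\lambda$ belonging to $\bar y$. Let $J=E\cup\{j\mid\bar\lambda_j>0\}$. Then $f$ is of quadratic type with

$$H=\nabla^2_{zz}L(0,\bar\lambda),\qquad T=\{w\mid\nabla h_j(0)'w=0,\ j\in J\}.$$

To see this, note that for feasible $z+t\tilde w$ and bounded $\tilde w$, Taylor's formula gives

$$\Delta_t(z,v;\tilde w)=H[\tilde w]+o(1)+2t^{-2}\sum_{j\notin E}\lambda_j|h_j(z+t\tilde w)|.$$

Hence $\kappa(w)\ge H[w]$. If the quotients stay bounded, then $h_j(z)=0$ and $h_j(z+t\tilde w)=O(t^2)$ for $j\in J$, so $w\in T$. Given $w\in T$, take $\lambda=\bar\lambda$ and a small $z$ with $h_j(z)=0$ for $j\in J$ and $h_j(z)<0$ otherwise. Moving within the manifold $\{h_j=0,\ j\in J\}$ in a direction close to $w$ makes the last sum vanish.

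**Example 2:** On the space of symmetric matrices, let $f(z)$ be the indicator of $\bar X+z\succeq0$. Its subgradients at $X=\bar X+z$ are the matrices $Y\preceq0$ with $XY=0$. For $(X,Y)$ near $(\bar X,\bar Y)$, partition matrices into blocks $a,b,c$ according to the eigenvalues of $X+Y$ close to the positive, zero and negative eigenvalues of $\bar X+\bar Y$. If $Z=X+tW\succeq0$, a Schur complement gives

$$\Delta_t=-2t^{-2}\operatorname{tr}(YZ)\ge-2t^{-2}\operatorname{tr}(Y_{cc}Z_{cc})\ge-2\operatorname{tr}(Y_{cc}W_{ca}Z_{aa}^{-1}W_{ac}).$$

Bounded quotients force $tW_{cc}=Z_{cc}=O(t^2)$ and $t^2\|W_{bc}\|^2\le\|Z_{bb}\|\,\|Z_{cc}\|=o(t^2)$. Thus $\kappa=+\infty$ outside $T=\{W\mid W_{cc}=0,\ W_{bc}=0\}$, while on $T$

$$\kappa(W)\ge-2\operatorname{tr}(\bar Y_{cc}W_{ca}\bar X_{aa}^{-1}W_{ac}).$$

For equality take $Y=\bar Y$ and $X=\bar X+\varepsilon I_b$, where $I_b$ projects onto block $b$. Change $W_{cc}$ by $O(t)$ so that the Schur complement of the blocks $a,b$ in $Z$ vanishes, and let $t\downarrow0$. Hence $f$ is of quadratic type.

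**Example 3:** Let $f(z)=\frac12\max\{B_1[z],B_2[z]\}$ with $B_1-B_2$ indefinite, and let $\bar y=0$. Every subgradient is $Bz$, where $B$ is a convex combination of the matrices active at $z$. Since $f\ge\frac12B[\cdot]$ with equality at $z$, we have $\Delta_t(z,Bz;w)\ge B[w]$. Each piece is the only active one at some points arbitrarily near $0$, so

$$\kappa(w)=\min\{B_1[w],B_2[w]\}.$$

This function $f$ is prox-regular but not of quadratic type.

**Definition 3:** For $\delta>0$, the *local quadratic conjugate* of $f$ is the finite convex function

$$\phi(y,Q)=\max_{|z|\le\delta}\{y'z+\tfrac12Q[z]-f(z)\}.\tag{2}$$

It is *regular* at $(\bar y,\bar Q)$ if it has a Lipschitz gradient near that point and, for some $\varepsilon>0$ and all $(z,v)\in\Gamma(\varepsilon)$,

$$f(z)=\max_y\{y'z+\tfrac12\bar Q[z]-\phi(y,\bar Q)\},\tag{3}$$

with the maximum attained at $y=v-\bar Qz$.

For equality constraints, (3) recovers $f$ at every feasible point near $0$, as in Bertsekas (1978). The next proposition is a version, with $Q$ as an extra parameter, of the known description of tilt stability.

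**Proposition 1:** If $\bar Q<\kappa$, then $\phi$ is regular at $(\bar y,\bar Q)$ for all small $\delta$. For $(y,Q)$ near $(\bar y,\bar Q)$, the maximum in (2) is then attained only at $z=\nabla_y\phi(y,Q)$. Conversely, regularity for some $\delta$ implies $\bar Q<\kappa$.

**Proof:** Let (1) hold for $\bar Q$, let $\delta\le\varepsilon$, and let $\|Q-\bar Q\|\le\sigma/2$. A maximizer $z$ in (2) satisfies $f(z)\le f(0)+y'z+\frac12Q[z]$. Together with (1) at $(0,\bar y)$, this gives $|z|\le4|y-\bar y|/\sigma$. Hence, for $(y,Q)$ close enough to $(\bar y,\bar Q)$, the point $z$ is interior and $(z,y+Qz)$ lies in any prescribed $\Gamma(\varepsilon')$.

Let $\tilde z$ be a maximizer for another such pair $(\tilde y,\tilde Q)$. Adding the two instances of (1) gives

$$(y-\tilde y+Qz-\tilde Q\tilde z)'(z-\tilde z)\ge(\bar Q+\sigma I)[z-\tilde z],$$

so that $\frac\sigma2|z-\tilde z|\le|y-\tilde y|+\delta\|Q-\tilde Q\|$. The maximizer is therefore unique, and $(z,\frac12zz')$ is a Lipschitz selection of subgradients of $\phi$, hence its gradient. Finally, (1) says that for $(z,v)\in\Gamma(\delta)$ the point $z$ is a maximizer for $(v-\bar Qz,\bar Q)$. This is (3).

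For the converse put $\psi=\phi(\cdot,\bar Q)$ and $g=f-\frac12\bar Q[\cdot]$, and let $\beta>0$ be a Lipschitz constant of $\nabla\psi$ near $\bar y$. Take $\varepsilon$ small, $(z,v)\in\Gamma(\varepsilon)$ and $y=v-\bar Qz$. By (3), $z=\nabla\psi(y)$. For $|\tilde z|\le\varepsilon$ and $d=(\tilde z-z)/\beta$,

$$g(\tilde z)\ge(y+d)'\tilde z-\psi(y+d)\ge g(z)+y'(\tilde z-z)+|\tilde z-z|^2/(2\beta).$$

This is (1) for $\bar Q$. Q.E.D.

To add the lower curvatures of several functions, we must approach them all with the same step $t$.

**Lemma 1:** Let $f$ be prox-regular at $(0,\bar y)$. Then $\kappa$ is even. If $\kappa(w)<\alpha$ and $\varepsilon>0$, there is $(z,v)\in\Gamma(\varepsilon)$ such that, for every small $t>0$, some $\tilde w$ satisfies $|\tilde w-w|<\varepsilon$ and $\Delta_t(z,v;\tilde w)<\alpha$.

**Proof:** Subtracting a linear function, assume $\bar y=0$. Choose $c>0$ and $\delta\in(0,\varepsilon)$ such that $\Delta_t(z,v;\tilde w)\ge-c|\tilde w|^2$ whenever $(z,v)\in\Gamma(\delta)$ and $|z+t\tilde w|\le\delta$. Take $k>c$ so large that $k|\tilde w-w|^2-c|\tilde w|^2<\alpha$ implies $|\tilde w-w|<\varepsilon$.

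By the proof of Proposition 1 with $\bar Q=-kI$, the function

$$e(p)=\min_{|z|\le\delta}\{f(z)+\tfrac k2|z-p|^2\}=\tfrac k2|p|^2-\phi(kp,-kI)$$

has a Lipschitz gradient near $0$. For small $p$, the minimizer $z$ and $v=k(p-z)=\nabla e(p)$ form a pair in $\Gamma(\delta)$. Conversely, every pair in $\Gamma(\varepsilon')$ with $\varepsilon'$ small arises from $p=z+v/k$. Expanding the square gives

$$2t^{-2}\{e(p+tw)-e(p)-tv'w\}=\min_{|z+t\tilde w|\le\delta}\{\Delta_t(z,v;\tilde w)+k|\tilde w-w|^2\}.\tag{4}$$

By Definition 1, this quantity is less than $\alpha$ for some arbitrarily small $p$ and $t$. The left side is a weighted average of the second derivative of $s\mapsto e(p+sw)$ over $[0,t]$. So at some $s$ that derivative exists and is less than $\alpha$.

Replace $p$ by $p+sw$. The left side of (4) is now less than $\alpha$ for all small $t$, for both $w$ and $-w$. The minimizers on the right give the required $\tilde w$. They also give $\kappa(-w)\le\alpha$, since $\varepsilon$ was arbitrary, and evenness follows. Q.E.D.

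## 3. LOCAL FENCHEL DUALITY UNDER JOINT CONDITIONS

Consider the problem

$$\text{minimize }\ F(x)=\sum_{i=1}^Nf_i(A_ix),\qquad x\in R^n.\tag{5}$$

Throughout, each $A_i$ has full row rank, and the row spaces $V_i$ of the $A_i$ together span $R^n$. Let $X_\delta=\{x\mid |A_ix|\le\delta,\ \forall i\}$.

A *transfer* is a family of continuous functions $q_i$ on the balls $|z|\le\delta$ with $\sum_iq_i(A_ix)=0$ on $X_\delta$. Extending (2), put $\phi_i(q_i)=\max_{|z|\le\delta}\{q_i(z)-f_i(z)\}$. Every transfer satisfies

$$\min_{x\in X_\delta}F(x)\ge-\sum_i\phi_i(q_i).\tag{6}$$

A transfer is *exact* if $z=0$ attains all $N$ maxima. Then $0$ minimizes $F$ over $X_\delta$, the transfer maximizes the right side of (6), and there is no gap.

Our assumption on the matrices is the running intersection property.

**A1)** The summands can be numbered so that for each $i\ge2$ there is $j<i$ with $V_i\cap(V_1+\dots+V_{i-1})\subset V_j$.

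This is automatic if $N=2$ or if one $A_i$ is invertible. It also holds when the $A_i$ select the maximal cliques of a chordal graph.

We call $G$ *semiconcave* if $G-c|\cdot|^2$ is concave for some $c$, and *semiconvex* if $-G$ is semiconcave.

**Lemma 2:** Assume A1). Let $G_i$ be finite semiconcave functions with $\sum_iG_i(A_ix)\ge0$ for all $x$. Then there are functions $p_i\le G_i$ with Lipschitz gradients such that $\sum_ip_i(A_ix)=0$ for all $x$. If the $G_i$ are quadratic forms, the $p_i$ can be taken to be quadratic forms.

**Proof:** We first recall Ilmanen's lemma (see Bernard, 2010): if $\ell\le M$ are finite, $\ell$ is semiconvex and $M$ is semiconcave, then some function with a Lipschitz gradient lies between them. The convex envelope gives a short proof (cf. Kirchheim and Kristensen, 2001).

Choose $c>0$ with $\ell+c|\cdot|^2$ convex and $M-c|\cdot|^2$ concave. Let $u$ be the convex envelope of $M+c|\cdot|^2$, so that $\ell\le u-c|\cdot|^2\le M$. The second differences of $M+c|\cdot|^2$ with increment $d$ are at most $4c|d|^2$. Translating convex combinations by $\pm d$ gives

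$$0\le u(s+d)+u(s-d)-2u(s)\le4c|d|^2.$$

Thus $u$ is convex and semiconcave, so it has a Lipschitz gradient.

We now use induction on $N$, without requiring that the $V_i$ span $R^n$. For $N=1$ take $p_1=0$. For $N>1$, let the rows of $B$ be a basis of $V_N\cap(V_1+\dots+V_{N-1})\subset V_j$. Then $B=CA_N=DA_j$ with $C$ and $D$ of full row rank. (If the intersection is zero, functions of $s$ below are constants.)

Let $Z=\bigcap_{i<N}\ker A_i$. A vector $a$ is orthogonal to $A_NZ$ exactly when $A_N'a$ lies in the row space of $B$, that is, when $a$ lies in the range of $C'$. Hence $A_NZ=\ker C$. Put $M(s)=\inf\{G_N(z)\mid Cz=s\}$. Minimizing over $x+Z$ in the hypothesis gives

$$\sum_{i<N}G_i(A_ix)+M(DA_jx)\ge0.$$

So $M$ is finite. It is semiconcave, as an infimum of functions that are semiconcave with a common constant.

Apply the induction hypothesis with $G_j+M\circ D$ in place of $G_j$, obtaining $\tilde p_1,\dots,\tilde p_{N-1}$. The function

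$$\ell(s)=\sup\{\tilde p_j(z)-G_j(z)\mid Dz=s\}$$

satisfies $\ell\le M$, and it is finite and semiconvex. Insert a function $p$ between $\ell$ and $M$ by Ilmanen's lemma. In the quadratic case $M$ is a quadratic form, and we take $p=M$. Then

$$p_N=p\circ C,\qquad p_j=\tilde p_j-p\circ D,\qquad p_i=\tilde p_i\quad(i\ne j,N)$$

have the required properties. Q.E.D.

Let $\bar y_i$ be vectors with $\sum_iA_i'\bar y_i=0$. Consider the condition that, for some $r>0$, some $\sigma\ge0$ and all $(x,z_1,\dots,z_N)$ near the origin,

$$\sum_i\{f_i(z_i)-\bar y_i'(z_i-A_ix)+r|z_i-A_ix|^2\}\ge F(0)+\sigma|x|^2.\tag{7}$$

For $\sigma=0$ this says that the augmented Lagrangian for the constraints $z_i=A_ix$ is locally exact.

**Proposition 2:** 1) Assume A1) and (7). For all small $\delta$ there is an exact transfer with Lipschitz gradients such that $\nabla q_i(0)=\bar y_i$ and

$$f_i(z)-q_i(z)\ge f_i(0)-q_i(0)+\tau|z|^2,\qquad\forall |z|\le\delta,\tag{8}$$

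where $\tau=\sigma/\sum_i\|A_i\|^2$.

2) Conversely, if a transfer with Lipschitz gradients satisfies (8) with some $\tau>0$, then (7) holds with $\bar y_i=\nabla q_i(0)$ and some $r,\sigma>0$.

**Proof:** Write $g_i(z)=f_i(z)-f_i(0)-\bar y_i'z$.

1) Let (7) hold for $|x|\le\eta$ and $|z_i|\le\eta$. We first extend it to all $x$. Choose $c>0$ with $\sum|A_ix|^2\ge2c|x|^2$, and increase $r$ so that $rc\ge\sigma+1$. For $|z_i|\le\delta$ we have $\sum|z_i-A_ix|^2\ge c|x|^2-N\delta^2$. By lower semicontinuity, $\sum g_i(z_i)-rN\delta^2\ge-\eta^2$ if $\delta\le\eta$ is small. Hence (7) also holds for $|x|\ge\eta$ and $|z_i|\le\delta$.

The functions

$$G_i(z)=\min_{|\tilde z|\le\delta}\{g_i(\tilde z)+r|\tilde z-z|^2\}-\tau|z|^2$$

are finite and semiconcave, and $\sum G_i(A_ix)\ge0$ by (7). Take $p_i$ from Lemma 2. We have $p_i(z)\le G_i(z)\le r|z|^2$ and $\sum p_i(0)=0$, so $p_i(0)=0$ and $\nabla p_i(0)=0$. Also $p_i(z)\le g_i(z)-\tau|z|^2$ for $|z|\le\delta$. Thus $q_i(z)=\bar y_i'z+p_i(z)$ is the required transfer.

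2) Differentiating the transfer identity gives $\sum A_i'\bar y_i=0$. Hence $p_i(z)=q_i(z)-q_i(0)-\bar y_i'z$ is also a transfer. Let $\beta$ be a Lipschitz constant of its gradients, and put $u_i=z_i-A_ix$. Near the origin,

$$g_i(z_i)\ge p_i(z_i)+\tau|z_i|^2\ge p_i(A_ix)-\beta|A_ix||u_i|+\tfrac\tau2|A_ix|^2-(\tfrac\beta2+\tau)|u_i|^2.$$

Use $\beta|A_ix||u_i|\le\frac\tau4|A_ix|^2+\frac{\beta^2}\tau|u_i|^2$ and sum over $i$. Q.E.D.

We turn to a finite dimensional dual with regular conjugates, under the following assumption.

**A2)** The vectors $\bar y_i\in\partial f_i(0)$ satisfy $\sum_iA_i'\bar y_i=0$. Each $f_i$ is prox-regular at $(0,\bar y_i)$, and all but at most one are of quadratic type there.

Let $\kappa_i$ be the lower curvatures and $\bar y=(\bar y_1,\dots,\bar y_N)$. Rockafellar's *strong variational sufficiency* means that, for some $r\ge0$, the function

$$\Psi_r(x,u)=\sum_if_i(A_ix+u_i)+\tfrac r2|u|^2$$

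is variationally strongly convex at the origin for the subgradient $(0,\bar y)$.

**Proposition 3:** Under A1) and A2) the following are equivalent.

a) $\sum_i\kappa_i(A_iw)>0$ for all $w\ne0$.

b) Strong variational sufficiency holds.

c) There are symmetric matrices $\bar Q_i$ with $\sum_iA_i'\bar Q_iA_i=0$ such that, for all small $\delta$, each $\phi_i$ is regular at $(\bar y_i,\bar Q_i)$.

When these hold, for all small $\delta$,

$$\min_{x\in X_\delta}F(x)=-\min\Big\{\sum_i\phi_i(y_i,Q_i)\ \Big|\ \sum_iA_i'y_i=0,\ \sum_iA_i'Q_iA_i=0\Big\}.\tag{9}$$

The two minima are attained at $x=0$ and at $(\bar y_i,\bar Q_i)$, respectively.

**Proof:** Put $z_i=A_ix+u_i$. By the rule for separable sums (Rockafellar and Wets, 1998, Proposition 10.5), the subgradients of $\Psi_r$ are

$$\Big(\sum_iA_i'v_i,\ v_1+ru_1,\dots,v_N+ru_N\Big),\qquad v_i\in\partial f_i(z_i).$$

Its difference quotient in the direction $(w,\omega)$ is $r|\omega|^2$ plus the sum of the quotients of the $f_i$ in the directions $A_iw+\omega_i$. By lower semicontinuity, as $(x,u)\to0$ the value of $\Psi_r$ tends to $F(0)$ exactly when each $f_i(z_i)$ tends to $f_i(0)$. So the lower curvature of $\Psi_r$ is at least

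$$\sum_i\kappa_i(A_iw+\omega_i)+r|\omega|^2.\tag{10}$$

Lemma 1, applied to each $f_i$ with a common $t$, shows that it equals (10). Taking $\omega=0$ shows that b) implies a). Under a), expression (10) increases with $r$ to a positive limit on the unit sphere, and b) follows by compactness.

By Proposition 1, c) means that there are $\bar Q_i<\kappa_i$ with $\sum A_i'\bar Q_iA_i=0$. This implies a), because for $w\ne0$ some $A_iw$ is nonzero.

Now assume a). Choose $l$ so that $f_i$ is of quadratic type for $i\ne l$, with data $H_i,T_i$. Let $\Pi_i$ be the orthogonal projection onto $T_i^\perp$. The matrices

$$K_i=H_i+k\Pi_i-k^{-1}I,\qquad i\ne l,$$

satisfy $K_i<\kappa_i$, and their forms increase to $\kappa_i$ as $k\to\infty$. Put $M(w)=\sum_{i\ne l}K_i[A_iw]$. By compactness we can fix $k$ so that

$$\kappa_l(A_lw)+M(w)>0,\qquad\forall w\ne0.\tag{11}$$

In particular $M$ is positive definite on $\ker A_l$. Therefore

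$$K_l[z]=-\min\{M(w)\mid A_lw=z\}$$

defines a quadratic form, and the minimum is attained. By (11), $K_l<\kappa_l$. By construction, $\sum_iK_i[A_iw]\ge0$ for all $w$. Lemma 2 provides $\bar Q_i\preceq K_i$ with $\sum A_i'\bar Q_iA_i=0$, which proves c).

Finally, (3) at $(0,\bar y_i)$ shows that the transfer $\bar y_i'z+\frac12\bar Q_i[z]$ is exact. Together with (6), this gives (9). Q.E.D.

Proposition 3 applies to nonlinear and semidefinite programs at a Karush–Kuhn–Tucker point without any constraint qualification. Suppose a $C^2$ summand carries a $C^2$ constraint $h(z)\in C$, where $C$ is a product of zero cones, half-lines and semidefinite cones. Introduce a slack vector $s$. Use one summand in $(z,s)$ with the constraint $h(z)-h(0)-s=0$, and one indicator for each factor of the constraint $h(0)+s\in C$.

The equality constraints have independent gradients, so all these summands are of quadratic type by Examples 1 and 2. Assumption A1) persists: the enlarged row spaces meet their predecessors as before, and the indicators can be listed last. For nonlinear programs, a) is then the usual strong second order sufficiency condition at the given multiplier.

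For two summands we can say exactly how much must be exchanged.

**Proposition 4:** Let $N=2$ and $A_1=A_2=I$. Let $f_1$ and $f_2$ be of quadratic type at $(0,\bar y_1)$ and $(0,-\bar y_1)$, and assume a). Let $k_i$ be the largest dimension of a subspace on which $\kappa_i\le0$. Then the least rank of a matrix $Q$ for which c) holds with $\bar Q_1=Q$, $\bar Q_2=-Q$ is $k_1+k_2$. For every such $Q$ and all small $\delta$,

$$\min_{|x|\le\delta}\{f_1(x)+f_2(x)\}=-\min_y\{\phi_1(y,Q)+\phi_2(-y,-Q)\}.$$

**Proof:** The requirement is $Q<\kappa_1$ and $-Q<\kappa_2$. It forces $Q$ to have at least $k_1$ negative and $k_2$ positive eigenvalues.

For the reverse bound, choose $H_i$ to annihilate $T_i^\perp$ and put $K_i=H_i+k\Pi_i$ with $k>0$. Then $K_i[\cdot]\le\kappa_i$, and $K_i$ has exactly $k_i$ nonpositive eigenvalues. For large $k$ we have $K_1+K_2\succ0$. In a suitable basis the two forms are therefore $\operatorname{diag}(\alpha_j)$ and $\operatorname{diag}(1-\alpha_j)$.

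In that basis let $Q$ be diagonal, with entry $0$ if $0<\alpha_j<1$ and entry $\alpha_j-\frac12$ otherwise. Then $K_1-Q\succ0$ and $K_2+Q\succ0$, and $Q$ has rank $k_1+k_2$ by the law of inertia. The duality formula follows from Proposition 3. Q.E.D.

In the equality constrained problem of Bertsekas (1978, Proposition 4), Example 1 shows that a) is the ordinary second order sufficiency condition. His assumption B2) is the case $k_1=k_2=0$, where $Q=0$. Under a) alone, the functions $f_1-\frac12Q[\cdot]$ and $f_2+\frac12Q[\cdot]$ satisfy B2). His formulas for the gradient and Hessian of the conjugates therefore apply to them.

## 4. NECESSITY OF THE ASSUMPTIONS

We begin with A1). To rule out all continuous transfers at once, we integrate against a signed density whose images under the $A_i$ are nonnegative. The construction is suggested by the locally consistent Gaussian marginals used in graphical models (cf. Malioutov, Johnson and Willsky, 2006).

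**Lemma 3:** Let $W$ be a symmetric, possibly indefinite, matrix with $A_iWA_i'\succ0$ for all $i$. There are even, bounded, compactly supported functions $\rho$ with $\int xx'\rho(x)\,dx$ arbitrarily close to $W$, such that the image of $\rho(x)\,dx$ under each $A_i$ is a probability measure.

**Proof:** Choose $c>0$ with $W[\xi]\ge2c|\xi|^2$ on $\bigcup V_i$. Take smooth functions $b$ and $\theta$ with $b=1$ on $[0,1]$, $b=0$ on $[2,\infty)$, $\theta=0$ on $(-\infty,c]$ and $\theta=1$ on $[2c,\infty)$. Then

$$\{b(|\xi|)+(1-b(|\xi|))\,\theta(W[\xi]/|\xi|^2)\}\,e^{-W[\xi]/2}$$

is a real even Schwartz function, equal to $e^{-W[\xi]/2}$ near $0$ and on each $V_i$. It is the Fourier transform of a real even Schwartz function $\gamma$ with $\int\gamma=1$ and $\int xx'\gamma=W$. The image of $\gamma$ under $A_i$ is Gaussian with covariance $A_iWA_i'$. So $\gamma$ has a positive integral over every fiber $\{x\mid A_ix=z\}$.

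For large $R$ put

$$\rho=\gamma\,1_{\{|x|\le R\}}+R^{-n-3}\,1_{\{|x|\le2R\}}.$$

On a fiber that misses the smaller ball, $\rho\ge0$. On any other fiber, the truncation changes the integral of $\gamma$ by $O(R^{-n-4})$, uniformly, while the second term adds at least $R^{-n-3}$. Hence all the images are nonnegative. The mass and second moments of $\rho$ tend to those of $\gamma$ as $R\to\infty$, and it remains to divide by the mass. Q.E.D.

The next lemma is due to Griewank and Toint (1984) for coordinate subspaces. In general it follows from theorems of Blekherman, Sinn and Velasco (2017) and Eisenbud et al. (2006). We give an elementary proof, which borrows the induction and the choice of a generic relation from the latter paper.

**Lemma 4:** Let $V_1,\dots,V_N$ be subspaces. Suppose that every positive semidefinite sum of symmetric matrices with ranges in the $V_i$ is also a sum of positive semidefinite matrices with ranges in the $V_i$. Then the $V_i$ satisfy A1).

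**Proof:** We use induction on the dimension $d$ of $V=\sum V_i$, the case $d\le1$ being trivial. For a proper subspace $\Lambda$ of $V$, the sections $V_i\cap\Lambda$ inherit the hypothesis, because the range of a sum of positive semidefinite matrices contains the range of each term. So the sections satisfy A1). A subspace contained in another can be removed and listed last. We may thus assume that there are no inclusions and that $N\ge2$.

Suppose some $V_l$ is not contained in the sum of the others. Take a hyperplane $\Lambda$ of $V$ containing the others. In any ordering, the intersections in A1) are the same for the $V_i$ as for their sections, and we are done.

Suppose instead that each $V_i$ lies in the sum of the others; we derive a contradiction. The space of relations $u_1+\dots+u_N=0$ with $u_i\in V_i$ projects onto each $V_i$. Avoiding finitely many proper subspaces, choose a relation with $u_i\notin V_j$ whenever $j\ne i$. We claim:

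$(*)$ If the vectors $u_i$, $i\in J$, span a proper subspace $\Lambda$ of $V$, then they are independent, and $V_l\cap\Lambda=\{0\}$ for $l\notin J$.

Order the sections as in A1). For $i\in J$, the vector $u_i$ is not in the sum of the earlier sections, since it would then lie in an earlier $V_j$. As $\dim\Lambda\le|J|$, each section with index in $J$ raises the dimension of the partial sum by exactly one, and the other sections do not raise it.

It follows successively that the sections are the lines through $u_i$ for $i\in J$, and zero otherwise. Indeed, a section meets the preceding sum inside one earlier section. That section is zero or the line through some other $u_j$, so the intersection is zero. This proves $(*)$.

The $u_i$ are dependent, so by $(*)$ they span $V$, and $N>d$. Let $u_1,\dots,u_d$ be a basis. Applying $(*)$ to its coordinate hyperplanes shows that every $V_l$ is a line and that $u_{d+1}$ has no zero coordinate. Rescale so that $u_{d+1}=u_1+\dots+u_d$. Choose $a$ with $a'u_l\ne0$ for all $l$, with $a'u_i>0$ for $i\le d$, and with $a'u_{d+1}=1$. The matrix

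$$X=\sum_{i\le d}\frac{u_iu_i'}{a'u_i}-u_{d+1}u_{d+1}'$$

is positive semidefinite by the Cauchy–Schwarz inequality, is nonzero since $d\ge2$, and satisfies $X[a]=0$. By hypothesis $X=\sum\theta_lu_lu_l'$ with $\theta_l\ge0$. Then $X[a]=0$ forces $X=0$, a contradiction. Q.E.D.

Let $\mathcal C$ be the cone of matrices $\sum_iA_i'P_iA_i$ with all $P_i\succeq0$. It is closed, because a bound on the trace of the sum bounds each $P_i$.

**Proposition 5:** 1) Let the $f_i$ be $C^2$ near $0$ with $\nabla^2F(0)\notin\mathcal C$. There is $c>0$ such that, for all small $\delta$ and every transfer,

$$-\sum_i\phi_i(q_i)\le F(0)-c\delta^2.\tag{12}$$

2) If A1) fails, there are quadratic forms $f_i$ such that $F$ is positive definite and (12) holds.

3) Let the $f_i$ be $C^2$ near $0$. Whether or not A1) holds, if some continuous transfer satisfies (8) with $\tau>0$, then statement c) of Proposition 3 and (9) hold with $\bar y_i=\nabla f_i(0)$.

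**Proof:** 1) Separation from $\mathcal C$ gives $W$ with $A_iWA_i'\succeq0$ for all $i$ and $\operatorname{tr}(\nabla^2F(0)W)<0$. Adding a small multiple of $I$ makes each $A_iWA_i'$ positive definite. Lemma 3 provides $\rho$, supported in some $X_R$, with $\int\nabla^2F(0)[x]\,\rho(x)\,dx<0$.

Let $t=\delta/R$. The images of $\rho$ are probability measures, so

$$\phi_i(q_i)\ge\int(q_i-f_i)(tA_ix)\,\rho(x)\,dx.$$

On summing, the $q_i$ cancel. Since $\rho$ is even and has mass one,

$$-\sum_i\phi_i(q_i)\le\int F(tx)\rho(x)\,dx=F(0)+\tfrac{t^2}2\int\nabla^2F(0)[x]\,\rho(x)\,dx+o(t^2).$$

2) By Lemma 4 there are $K_i$ such that $\sum A_i'K_iA_i$ is positive semidefinite and lies outside $\mathcal C$. Take $f_i=\frac12(K_i+\varepsilon I)[\cdot]$ with $\varepsilon>0$ small, and apply 1).

3) The transfer is exact for the summands $f_i-\tau|\cdot|^2$, and remains so when $\delta$ is reduced. Hence $\nabla F(0)=0$, and by 1)

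$$\sum_iA_i'(\nabla^2f_i(0)-2\tau I)A_i=\sum_iA_i'P_iA_i$$

for some $P_i\succeq0$. The matrices $\bar Q_i=\nabla^2f_i(0)-2\tau I-P_i$ satisfy $\bar Q_i<\kappa_i$ and $\sum A_i'\bar Q_iA_i=0$. Proposition 1 gives c), and (9) follows as before. Q.E.D.

Thus A1) characterizes the families of matrices for which Propositions 2 and 3 hold. We next show that the class of functions in A2) cannot be enlarged. The argument is in the spirit of Kadison's (1951) theorem that the symmetric matrices form an antilattice.

**Proposition 6:** Let $f_1$ be prox-regular, but not of quadratic type, at $(0,\bar y_1)$. There are symmetric matrices $B_1,B_2$ such that, with $A_1=A_2=I$, $\bar y_2=-\bar y_1$ and

$$f_2(z)=-\bar y_1'z+\tfrac12\max\{B_1[z],B_2[z]\},$$

statements a) and b) of Proposition 3 hold but c) fails.

**Proof:** The proof that a) and b) are equivalent did not use quadratic type. Suppose then that a) implies c) for every such $f_2$. We show that $f_1$ is of quadratic type.

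The nonempty set $U=\{Q\mid Q<\kappa_1\}$ is directed upward. Indeed, let $Q_1,Q_2\in U$. If their difference is semidefinite, one of them is an upper bound for both. Otherwise take $B_j=-Q_j$. By Example 3, a) holds, and c) yields $Q\in U$ with $Q\succ Q_1$ and $Q\succ Q_2$.

Put $k(w)=\sup_{Q\in U}Q[w]\le\kappa_1(w)$ and fix $Q_0\in U$. For $Q\succeq Q_0$ the functions $((Q-Q_0)[w])^{1/2}$ are seminorms, so $T=\{w\mid k(w)<\infty\}$ is a subspace. On $T$ the increasing net of forms converges, and by polarization its limit is a quadratic form $H[w]$. Outside $T$ we have $\kappa_1=+\infty$. In particular $H[\cdot]\le\kappa_1$ everywhere.

Suppose $\kappa_1(e)>H[e]$ for a unit vector $e\in T$. The function $\kappa_1$ is lower semicontinuous, and it is even by Lemma 1. So there are $\gamma>0$ and $\tau\in(0,1)$ such that $\kappa_1(w)>H[w]+\gamma$ for all unit $w$ with $(e'w)^2\ge1-\tau$. Let

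$$Q=H+\gamma\{ee'-(1-\tau)I\}.$$

For those $w$ we have $Q[w]\le H[w]+\gamma\tau<\kappa_1(w)$. For all other unit $w$ we have $Q[w]<H[w]\le\kappa_1(w)$. Hence $Q\in U$, although $Q[e]>H[e]=k(e)$. This contradiction shows that $\kappa_1=H[\cdot]$ on $T$. Q.E.D.

One might hope to repair this failure with the more general transfers of Proposition 2. The last example shows that this is not always possible.

**Example 4:** In the plane let $A_1=A_2=I$, $\bar y_1=\bar y_2=0$ and

$$f_1(x)=7\max\{x_1^2,x_2^2\}-|x|^2,\qquad f_2(x)=\tfrac72(|x_1|+|x_2|)^2-|x|^2.$$

The second function is the first rotated by $\pi/4$. If a unit vector $w$ makes the angle $\theta\in[0,\pi/4]$ with the nearest axis, Example 3 gives

$$\kappa_1(w)+\kappa_2(w)=14\{\sin^2\theta+\sin^2(\tfrac\pi4-\theta)\}-4\ge10-7\sqrt2>0.$$

So b) holds. It implies (7) with $\sigma>0$, and Proposition 2 gives an exact transfer.

However, no $C^1$ function $q$ makes the conjugates of $f_1+q$ and $f_2-q$ regular at $(\nabla q(0),0)$ and $(-\nabla q(0),0)$, respectively. Suppose such a $q$ exists. Both functions are locally Lipschitz, and their subgradients tend to $\pm\nabla q(0)$ at the origin. By (1), both are convex near $0$. Averaging over the eight symmetries of the square, we may assume that $q$ is invariant under them and that $q(0)=0$.

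Put $u(t)=q(t,0)$ and $d(t)=q(t,t)$. For small $t>0$ the functions

$$s\mapsto q(t,s)-s^2,\qquad s\mapsto-q(t+s,t-s)-2s^2$$

are convex and even on $[-t,t]$, so their slopes at $s=t$ are nonnegative. By symmetry these slopes are $\frac12\dot d(t)-2t$ and $-\dot u(2t)-4t$. Hence $d\ge0$ and $u\le0$.

The tangent to the first function at $s=t$, evaluated at $s=0$, gives

$$\tfrac t2\,\dot d(t)-d(t)\ge t^2-u(t)\ge t^2.$$

Thus the derivative of $d(t)/t^2$ is at least $2/t$, and $d(t)/t^2\to-\infty$ as $t\downarrow0$. This contradicts $d\ge0$.
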